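# A Short Proof of the Excess Risk Guarantee for Adaptive Sequential Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main theorem of Wilson and Veeravalli on slowly changing stochastic optimization problems. The theorem states that data-dependent sample sizes meet a target excess risk in the limit, provided that they are eventually at least the sample size prescribed for a known rate of change. The proof reduces the theorem to a linear recursion through one application of the Cauchy–Schwarz inequality, with no fixed point analysis and no auxiliary run of the algorithm. It needs a weaker condition on the sample sizes and also gives a finite-time bound. The companion theorem on estimating the rate of change is obtained from one application of the Hoeffding–Azuma inequality.

## 1 Introduction

Consider a learner who faces, at each time $n\ge1$, the problem

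$$\min_{x\in\mathcal X}\Big\{f_n(x)\triangleq\mathbb E_{z\sim p_n}[\ell(x,z)]\Big\}$$

over a closed convex set $\mathcal X\subset\mathbb R^d$. The minimizers $x_n^*$ move either at a constant rate,

$$\|x_n^*-x_{n-1}^*\|=\rho\qquad\forall n\ge2,\tag{1}$$

or, more generally, at a bounded rate,

$$\|x_n^*-x_{n-1}^*\|\le\rho\qquad\forall n\ge2.\tag{2}$$

The learner draws $K_n$ samples from $p_n$, runs an optimization algorithm started at $x_{n-1}$, and obtains $x_n\in\mathcal X$. Write

$$e_n\triangleq f_n(x_n)-f_n(x_n^*).$$

The aim is to keep the excess risk $\mathbb E[e_n]$ at or below a target $\epsilon>0$.

When $\rho$ is known, a fixed sample size $K^*$ maintains the target. When it is unknown, $K_n$ has to be computed from past data. The main theorem of Wilson and Veeravalli [1, Theorem 2] states that if, almost surely, $K_n\ge K^*$ for all large $n$, then

$$\limsup_{n\to\infty}\mathbb E[e_n]\le\epsilon.$$

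We prove this by showing that, for explicit constants $q<1$ and $H$,

$$\mathbb E[e_n]-\epsilon\le q\big(\mathbb E[e_{n-1}]-\epsilon\big)+H\,\mathbb P\{K_n<K^*\}.$$

The whole argument is in Section 4.1, and it relies only on the setup in Sections 2 and 3.1. We also reprove [1, Theorem 1], which supplies an estimate of $\rho$ for choosing $K_n$. Both theorems keep their original numbers.

### 1.1 Related Work

The proof in [1] is a *fixed point argument* for a concave map $\phi$ that carries an excess risk bound from one time to the next. It shows that $\phi$ has a unique positive fixed point, that its derivative there is below one, and that its iterates converge. Random sample sizes are handled by running the whole process a second time, comparing the two runs, and applying Fatou's lemma [1, Lemmas 14–16 and Theorem 2]. None of these steps is needed here.

The closest later work is the *journal treatment* by Wilson, Veeravalli, and Nedić [2]. The theorem is restated in [3], which refers to [2] for the proof, and an active learning version appears in [4]. As we recall the proof in [2], which we have not rechecked, it avoids the second run by separating the event that too few samples are taken, and then studies the fixed points of a perturbation of $\phi$. We use the same separation and claim no credit for it. Our simplification is to remove the nonlinear recursion, and with it every lemma about $\phi$.

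Linear recursions are standard in *tracking analyses* of particular gradient methods [5, 6]. So is the use of a weighted Young or Cauchy–Schwarz inequality to separate the drift from the previous error; see, for example, [5, Section 6.1]. The observation made here is that the weight can be chosen to give equality at the target level. The definition of $K^*$ then forces contraction for every admissible algorithm, and the limit is $\epsilon$ with no loss of a constant factor.

## 2 Sequential Optimization With $\rho$ Known

We use the following assumptions from [1].

**A.1** The algorithm has a bound $b(d_0,K)\ge0$, non-decreasing in $d_0$. If it receives $K$ samples from $p_n$ and its initial point has mean squared distance at most $d_0$ from $x_n^*$, then its excess risk is at most $b(d_0,K)$.

**A.2** The loss is differentiable in $x$, and there is an $m>0$ such that, for all $n$ and all $x,y\in\mathcal X$,

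$$f_n(y)\ge f_n(x)+\langle\nabla f_n(x),y-x\rangle+\tfrac m2\|y-x\|^2.$$

**A.3** The diameter $D\triangleq\operatorname{diam}(\mathcal X)$ is finite.

*Remarks:* We exclude the trivial case $D=0$. The initial point $x_0\in\mathcal X$ is arbitrary, and assumption A.4 of [1] on the accuracy of $x_1$ and $x_2$ is not needed.

Set

$$\delta_n\triangleq\|x_n-x_n^*\|,\qquad r\triangleq\sqrt{2\epsilon/m}.$$

Optimality gives $\langle\nabla f_n(x_n^*),x_n-x_n^*\rangle\ge0$, so A.2 yields

$$\delta_n^2\le\frac2m e_n=\frac{r^2}{\epsilon}e_n.\tag{3}$$

Thus a point with excess risk at most $\epsilon$ is within $r$ of its own minimizer in root mean square, and within $r+\rho$ of the next one. This motivates the sample size chosen in [1],

$$K^*\triangleq\min\big\{K\ge1\;\big|\;b\big((r+\rho)^2,K\big)\le\epsilon\big\}.\tag{4}$$

As in [1], the minima that define sample sizes are assumed to exist.

## 3 Estimating $\rho$

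### 3.1 Admissible Choices of $K_n$

Let $\mathcal K_n$ be the sigma algebra generated by the initial conditions and all randomness used through time $n$. The sample size $K_n\ge1$ is $\mathcal K_{n-1}$-measurable. Given $\mathcal K_{n-1}$, the samples $z_n(1),\dots,z_n(K_n)$ are independent with law $p_n$. Conditioning on $\mathcal K_{n-1}$ fixes both the initial point and the sample size, so A.1 gives

$$\mathbb E[e_n\mid\mathcal K_{n-1}]\le b\big(\|x_{n-1}-x_n^*\|^2,K_n\big)\le b(D^2,K_n).\tag{5}$$

### 3.2 Direct Estimate For Constant Change

Let $G_i(x)\triangleq\frac1{K_i}\sum_{k=1}^{K_i}\nabla_x\ell(x,z_i(k))$. The direct estimate of [1] is $\hat\rho_n\triangleq\frac1{n-1}\sum_{i=2}^n\tilde\rho_i$, where

$$\tilde\rho_i\triangleq\min\Big\{D,\;\|x_i-x_{i-1}\|+\tfrac1m\|G_i(x_i)\|+\tfrac1m\|G_{i-1}(x_{i-1})\|\Big\}.$$

Removing the cap at $D$ only increases the estimate, so the result below covers that version too.

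Most of the analysis of this estimate in [1] concerns the dependence between $G_i$ and $x_i$. For a lower bound, the gradient terms can simply be dropped. Define

$$c(K)\triangleq\sqrt{\tfrac2m\,b(D^2,K)},\qquad C_n\triangleq\frac1{n-1}\sum_{i=2}^n\big(c(K_i)+c(K_{i-1})\big).$$

**Theorem 1.** *Suppose that A.1–A.3 and (1) hold. For all $n\ge2$ and any constants $t_n>0$,*

$$\mathbb P\{\hat\rho_n+C_n+t_n<\rho\}\le\exp\Big\{-\frac{(n-1)t_n^2}{2D^2}\Big\}.\tag{6}$$

*If the right side is summable, then almost surely $\hat\rho_n+C_n+t_n\ge\rho$ for all large $n$. In particular, this holds when $\sum_n e^{-Cnt_n^2}<\infty$ for every $C>0$.*

*Proof.* The triangle inequality and $\rho\le D$ give $\tilde\rho_i\ge\rho-\delta_i-\delta_{i-1}$. Put $w_1=w_n=1$ and $w_i=2$ for $1<i<n$. Averaging gives

$$\rho-\hat\rho_n-C_n\le\frac1{n-1}\sum_{i=1}^nw_i\big(\delta_i-c(K_i)\big).$$

Each $\delta_i$ is $\mathcal K_i$-measurable and lies in $[0,D]$. By (3), (5), and Jensen's inequality, $\mathbb E[\delta_i\mid\mathcal K_{i-1}]\le c(K_i)$. Since $\sum_iw_i^2\le4(n-1)$, the Hoeffding–Azuma inequality (Appendix A) with $Y_i=w_i\delta_i$ and $s=(n-1)t_n$ gives (6). The almost sure statement follows from the Borel–Cantelli lemma. ∎

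The explicit correction obtained from [1, Lemmas 2–4] is $2(1+L/m)C_n$ plus a non-negative term, where $L$ is a Lipschitz constant for $\nabla_x\ell$. Theorem 1 therefore implies the original result, without its smoothness and sub-Gaussian assumptions B.1–B.2. Appendix B covers the algorithm-specific corrections that [1] also allows.

## 4 Sequential Optimization With $\rho$ Unknown

From now on only (2) is required. The following two conditions are those of [1].

**C.1** There are $\mathcal K_n$-measurable estimates $R_n$ such that, almost surely, $R_n\ge\rho$ for all large $n$.

**C.2** The bound has the form $b(d_0,K)=\alpha(K)d_0+\beta(K)$.

We also write out two conventions that are implicit there.

**C.3** The bound $b(d_0,K)$ is non-increasing in $K$.

**C.4** Either $\rho>0$ or $\beta(K^*)>0$.

*Remarks:* Under (1), Theorem 1 provides C.1 with $R_n=\hat\rho_n+C_n+t_n$. The proof of [1, Theorem 2] uses monotonicity in $K$ when it replaces $K_n$ by $K^*$. The proof of [1, Lemma 14] starts from $\alpha(K^*)\rho^2+\beta(K^*)>0$, which implies C.4. Both C.3 and $\rho>0$ are stated explicitly in [2]. Section 5 shows that the theorem is false if either convention is omitted.

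### 4.1 A Sufficient Condition on $K_n$

Write $\alpha=\alpha(K^*)$ and $\beta=\beta(K^*)$. Both are non-negative by A.1, and (4) gives

$$\alpha(r+\rho)^2+\beta\le\epsilon.\tag{7}$$

Define

$$q\triangleq\frac{\alpha r(r+\rho)}{\epsilon},\qquad H\triangleq b(D^2,1).$$

By (7) and C.4,

$$0\le q\le\frac{r}{r+\rho}\Big(1-\frac\beta\epsilon\Big)<1.$$

**Lemma 1.** *For every $n\ge1$, on every sample path,*

$$b\big((\delta_n+\rho)^2,K^*\big)\le\epsilon+q(e_n-\epsilon).$$

*Proof.* By the Cauchy–Schwarz inequality and then (3),

$$(\delta_n+\rho)^2\le(r+\rho)\Big(\frac{\delta_n^2}{r}+\rho\Big)\le(r+\rho)^2+\frac{r(r+\rho)}{\epsilon}(e_n-\epsilon).$$

Multiply by $\alpha$, add $\beta$, and use (7). ∎

**Theorem 2.** *Suppose that A.1–A.3, C.2–C.4, and (2) hold. For all $n\ge2$,*

$$\mathbb E[e_n]-\epsilon\le q\big(\mathbb E[e_{n-1}]-\epsilon\big)+H\,\mathbb P\{K_n<K^*\}.\tag{8}$$

*If $\mathbb P\{K_n<K^*\}\to0$, and in particular if almost surely $K_n\ge K^*$ for all large $n$, then*

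$$\limsup_{n\to\infty}\big(\mathbb E[f_n(x_n)]-f_n(x_n^*)\big)\le\epsilon.$$

*Proof.* By (5) and C.3, $\mathbb E[e_n\mid\mathcal K_{n-1}]$ is always at most $H$. On the event $\{K_n\ge K^*\}$ it is also at most $b((\delta_{n-1}+\rho)^2,K^*)$, because $\|x_{n-1}-x_n^*\|\le\delta_{n-1}+\rho$. Since $b\ge0$,

$$\mathbb E[e_n\mid\mathcal K_{n-1}]\le b\big((\delta_{n-1}+\rho)^2,K^*\big)+H\,\mathbf 1\{K_n<K^*\}.$$

Applying Lemma 1 and taking expectations gives (8).

If almost surely $K_n\ge K^*$ for all large $n$, then $\mathbb P\{K_n<K^*\}\to0$ by bounded convergence. Suppose now that this probability tends to zero. The number $\Lambda\triangleq\limsup_n(\mathbb E[e_n]-\epsilon)$ is finite, since $0\le\mathbb E[e_n]\le H$. By (8), $\Lambda\le q\Lambda$. As $q<1$, it follows that $\Lambda\le0$. ∎

The proof compares sample sizes only with $K^*$. If $H$ is replaced by $\max_{K\le K^*}b((D+\rho)^2,K)$, then C.3 can be weakened to $b(d_0,K)\le b(d_0,K^*)$ for $K\ge K^*$ and $d_0\ge\rho^2$. This is exactly the comparison used in [1].

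### 4.2 The Two Selection Rules

For $n\ge3$, both rules of [1] have the form

$$K_n=\min\Big\{K\ge1\;\Big|\;b\Big(\big(\sqrt{2\eta_n/m}+R_{n-1}\big)^2,K\Big)\le\epsilon\Big\},\tag{9}$$

where $\eta_n\ge\epsilon$ is $\mathcal K_{n-1}$-measurable. The rule that updates past bounds takes $\eta_n$ to be the larger of $\epsilon$ and the recomputed bound for time $n-1$. The other rule takes $\eta_n=\epsilon$.

If $R_{n-1}\ge\rho$, then monotonicity in $d_0$ gives $b((r+\rho)^2,K_n)\le\epsilon$, so $K_n\ge K^*$ by (4). Hence, under C.1, Theorem 2 applies to both rules, however the estimates $R_n$ were constructed.

### 4.3 A Finite-Time Bound

Assume (1), and use (9) with $R_n=\hat\rho_n+C_n+t_n$. We have just seen that $\mathbb P\{K_j<K^*\}\le\mathbb P\{R_{j-1}<\rho\}$. Iterating (8) from $\mathbb E[e_2]\le H$ and inserting (6) gives, for all $n\ge3$,

$$\mathbb E[e_n]\le\epsilon+Hq^{n-2}+H\sum_{j=3}^nq^{n-j}\exp\Big\{-\frac{(j-2)t_{j-1}^2}{2D^2}\Big\}.$$

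For example, fix $\gamma>0$ and take $t_n=D\sqrt{2\gamma\log(n+1)/(n-1)}$. The exponential then equals $j^{-\gamma}$, and splitting the sum at $n/2$ shows that $\mathbb E[e_n]\le\epsilon+\mathcal O(n^{-\gamma})$.

## 5 Examples

Two examples show that C.3 and C.4 cannot be omitted. In both, $\mathcal X=[-1,1]$, $\ell(x,z)=(x-z)^2$, $m=2$, $\epsilon=1/2$, and $x_0=0$. All the other assumptions hold, with $R_n=D$ in C.1.

### 5.1 Without Monotonicity in $K$

Let $p_n$ be the point mass at $(-1)^n$, so $\rho=2$. Let the algorithm return $0$ when $K=2$ and its first sample otherwise. Then $b(d_0,K)=\mathbf 1\{K=2\}$ is a valid bound, and $K^*=1$. The choice $K_n=2\ge K^*$ gives $e_n=1>\epsilon$ for all $n$.

### 5.2 Without Drift or Noise

Let every $p_n$ be the point mass at $1$, and take $\rho=0$. Let the algorithm return its initial point when $K=1$ and its first sample otherwise. Then $b(d_0,K)=d_0\mathbf 1\{K=1\}$ is a valid bound. Since $r^2=\epsilon$, we have $K^*=1$. The choice $K_n=K^*$ gives $e_n=1>\epsilon$ for all $n$.

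## 6 Conclusion

The inequality that defines $K^*$ already forces any excess over the target to shrink geometrically, apart from a term proportional to the probability of taking too few samples. This proves the main theorem of [1]. Together with Theorem 1, it gives a self-contained finite-time analysis of the adaptive method under constant change. We have not revisited the other estimators in [1].

## Appendix A: A Concentration Inequality

Theorem 1 uses the following standard form of the Hoeffding–Azuma inequality [7, Appendix A]. Theorem 2 does not use it.

*Let $Y_1,\dots,Y_n$ be adapted to a filtration $\{\mathcal F_i\}_{i=0}^n$, with $0\le Y_i\le a_i$ for positive constants $a_i$. For every $s>0$,*

$$\mathbb P\Big\{\sum_{i=1}^n\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)>s\Big\}\le\exp\Big\{-\frac{2s^2}{\sum_{i=1}^na_i^2}\Big\}.$$

## Appendix B: Other Choices of $c(K)$

Following [1, Lemma 3], let $\tilde x_i$ be the output of the algorithm started at $x_{i-1}$ with $K_i$ fresh samples. Suppose that a bound $\mathbb E[\|x_i-\tilde x_i\|\mid\mathcal K_{i-1}]\le C(K_i)$ is available. Suppose also that $\nabla_x\ell$ is $L$-Lipschitz in $x$, and that each coordinate of $\nabla_x\ell(x,z)-\nabla f_i(x)$ has mean zero and variance at most $C_g/d^2$ under $p_i$. These last conditions follow from B.1–B.2 of [1].

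Then Theorem 1 also holds with

$$c(K)=\Big(1+\frac Lm\Big)C(K)+\frac1m\sqrt{\frac{C_g}{dK}}.$$

This is the correction derived in the proofs of [1, Lemmas 2 and 3]. (The statement of Lemma 2 there prints $1/d$ where its derivation gives $1/\sqrt d$.)

*Proof.* Repeat the proof of Theorem 1 with

$$u_i\triangleq\max\big\{0,\;\delta_i-\tfrac1m\|G_i(x_i)\|\big\}$$

in place of $\delta_i$. This variable is $\mathcal K_i$-measurable and lies in $[0,D]$, and the triangle inequality again gives $\tilde\rho_i\ge\rho-u_i-u_{i-1}$. It remains to bound its conditional mean.

Strong convexity and optimality give $m\|\tilde x_i-x_i^*\|\le\|\nabla f_i(\tilde x_i)\|$, so $\delta_i\le\|x_i-\tilde x_i\|+\frac1m\|\nabla f_i(\tilde x_i)\|$. Since $G_i$ is $L$-Lipschitz,

$$u_i\le\Big(1+\frac Lm\Big)\|x_i-\tilde x_i\|+\frac1m\|G_i(\tilde x_i)-\nabla f_i(\tilde x_i)\|.$$

Given $\mathcal K_{i-1}$ and $\tilde x_i$, the vector in the last norm is an average of $K_i$ independent centered vectors, so its mean squared norm is at most $C_g/(dK_i)$. By Jensen's inequality, $\mathbb E[u_i\mid\mathcal K_{i-1}]\le c(K_i)$. ∎
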